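\documentclass[letterpaper,10pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{pro}[teo]{Problem}
\newtheorem{algo}[teo]{Algorithm}
\newtheorem{rem}[teo]{Remark}
\newtheorem{ejem}[teo]{Example}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\renewcommand{\H}{\mathcal H}
\newcommand{\G}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\scal}[2]{\left\langle #1\mid #2\right\rangle}

\title[Exact step-sizes for FRB with partial inverse]{Three Regimes of Exact
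Step-Sizes for Primal-Dual Forward-Reflected-Backward with Partial Inverse and
a Gradient Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how far the step-sizes of the primal-dual
\emph{forward-reflected-backward} and \emph{shadow-Douglas--Rachford} methods
with partial inverse can be enlarged. The inclusions involve two maximally
monotone operators, a linear operator of norm at most $\ell$, a closed vector
subspace, and a convex function with $\rho$-Lipschitzian gradient. The first
method is known to converge for $\gamma<2/(4\ell+\rho)$. We construct instances
on which it cycles with period four, three, or two as soon as $\gamma$ reaches
explicit values $\gamma_4$, $\gamma_3$, or $\gamma_2=2/\rho$. We prove that
these values are the exact worst-case thresholds for weak convergence when
$\rho\le 8\ell/5$, $5\ell\le\rho\le6\ell$, and $\rho\ge8\ell$, respectively. For
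the remaining ratios, their minimum is within ten percent of the threshold. For
quadratic functions we find the threshold for every ratio; it is strictly larger
in the first two regimes, so the worst case there is nonlinear. For the second
method, with a corrected update, the exact range is $\gamma<2/\rho$ when
$\rho\ge10\ell$, which is more than three times the range given by Rold\'an.
\par\bigskip
\noindent\textbf{Keywords.} {\it Splitting algorithms, partial inverse,
forward-reflected-backward, shadow-Douglas--Rachford, exact step-sizes, cycles}
\par\bigskip\noindent
2020 {\it Mathematics Subject Classification.} 47H05, 47J25, 65K05, 90C25.
\end{abstract}

\maketitle

\section{Introduction}
This article concerns the largest step-sizes with which two splitting methods
solve the following problem.

\begin{pro}\label{prob:main}
Let $\H$ and $\G$ be real Hilbert spaces and let $\ell>0$ and $\rho>0$. Let
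$A\colon\H\to2^\H$ and $M\colon\G\to2^\G$ be maximally monotone, let
$L\colon\H\to\G$ be linear with $\|L\|\le\ell$, let $h\colon\H\to\R$ be convex
and differentiable with $\rho$-Lipschitzian gradient, and let $V\subset\H$ be a
closed vector subspace. The problem is to
\begin{equation}\label{eq:main}
\text{find}\quad(x,u)\in\H\times\G\quad\text{such that}\quad
0\in Ax+L^*u+\nabla h(x)+N_Vx\quad\text{and}\quad u\in M(Lx).
\end{equation}
We assume that a solution exists.
\end{pro}

This is a case of \cite[Problem~4.1]{Roldan} with one primal and one dual block,
in which the cocoercive operator is a gradient. It covers the minimization of
$f+h+g\circ L$ over $V$, and hence all the experiments in \cite{Roldan}.

Malitsky and Tam \cite{MT} proposed the \emph{forward-reflected-backward} method
(FRB), together with a version that admits a cocoercive term. The
\emph{shadow-Douglas--Rachford} method (SDR) is due to Csetnek, Malitsky, and Tam
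\cite{CMT}, and a cocoercive term was added to it in \cite{FQT}. Following the
approach of \cite{BCRT}, Rold\'an \cite{Roldan} combined both methods with the
partial inverse of Spingarn \cite{Spingarn}. For Problem~\ref{prob:main}, his
conditions on the step-size $\gamma$ are
\begin{equation}\label{eq:old}
\gamma<\frac{2}{4\ell+\rho}\quad\text{for FRB},\qquad
\frac23-(2\ell+\rho)\gamma-\ell^2\rho\gamma^3>0\quad\text{for SDR}.
\end{equation}
For two-operator inclusions, Shehu \cite{Shehu} recently showed with planar
rotations that the bound $1/(2\ell)$ of FRB cannot be improved. We are not aware
of a sharp result for these methods in the presence of a gradient term.

Given $(\ell,\rho)$, we call $\gamma$ \emph{safe} for a method if its iterates
converge weakly to a solution on every instance of Problem~\ref{prob:main} and
from every initialization. Set $\kappa_3=2/(3\sqrt3)$ and
$\kappa_4=(\sqrt2-1)/2$, and define the positive numbers $\gamma_2$, $\gamma_3$,
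and $\gamma_4$ by
\begin{equation}\label{eq:gammaN}
\tfrac12\rho\gamma_2=1,\qquad 3\ell^2\gamma_3^2+\kappa_3\rho\gamma_3=1,\qquad
4\ell^2\gamma_4^2+\kappa_4\rho\gamma_4=1.
\end{equation}
We show that FRB can cycle with period $N$ whenever $\gamma\ge\gamma_N$. In the
cycles of period three and four, $h$ is a multiple of the squared distance to a
triangle and to a square. Our main result, Theorem~\ref{teo:FRB}, shows that
these cycles are the only obstruction in three regimes: the set of safe
step-sizes of FRB is exactly
\begin{equation*}
]0,\gamma_4[\ \text{ if }\rho\le\tfrac85\ell,\qquad
]0,\gamma_3[\ \text{ if }5\ell\le\rho\le6\ell,\qquad
]0,\gamma_2[\ \text{ if }\rho\ge8\ell.
\end{equation*}
For the other ratios we do not obtain the exact range, but every
$\gamma\le0.9\min\{\gamma_2,\gamma_3,\gamma_4\}$ is safe. For SDR the safe
step-sizes are exactly $]0,\gamma_2[$ if $\rho\ge10\ell$
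(Theorem~\ref{teo:SDR}), whereas \eqref{eq:old} forces $\gamma<\gamma_2/3$.
Thus both methods admit the full range of gradient descent when $\rho/\ell$ is
large. Some other primal-dual methods, such as PD3O \cite{Yan}, also have this
property, but the condition of Condat \cite{Condat} does not give it. Finally,
Theorem~\ref{teo:quad} gives the exact range of FRB for quadratic $h$ and all
ratios. It shows that no linear example detects the thresholds $\gamma_3$ and
$\gamma_4$ in their regimes.

We use two known ideas. Cycles on roots of unity, realized by squared distances
to polygons, were used for the heavy-ball method by Goujaud, Taylor, and
Dieuleveut \cite{GTD}; see also \cite{GDT}. Our convergence proofs add up
inequalities between iterates several steps apart and examine the sum in the
frequency domain. This is the multiplier technique of Zames and Falb \cite{ZF}
and of Willems and Brockett \cite{WB}, which was brought to optimization in
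\cite{LRP}. What is new here is a choice of multipliers that matches the cycles
exactly.

Section~\ref{sec:not} fixes the notation. Section~\ref{sec:mr} contains a
convergence criterion, the cycles, and the exact ranges. Quadratic functions and
convex minimization are treated in Section~\ref{sec:app}.

\section{Notations and Preliminaries}\label{sec:not}
Our notation follows \cite{BC}. In particular, $J_A=(\id+A)^{-1}$, and $P_V$ and
$N_V$ are the projector onto $V$ and the normal cone to $V$. The partial inverse
$A_V$ is defined by
$w\in A_Vz\Leftrightarrow P_Vw+P_{V^\bot}z\in A(P_Vz+P_{V^\bot}w)$. If $A$ is
maximally monotone, then so is $A_V$, and \cite{Spingarn}
\begin{equation}\label{eq:JAV}
J_{A_V}=P_VJ_A+P_{V^\bot}(\id-J_A).
\end{equation}
If $\psi$ is convex with $c$-Lipschitzian gradient, then $\nabla\psi$ is
$c^{-1}$-cocoercive and, for all $z$ and $z'$ \cite[Theorem~18.15]{BC},
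\begin{equation}\label{eq:smooth}
\scal{\nabla\psi(z)}{z-z'}\ge\psi(z)-\psi(z')
+\frac1{2c}\|\nabla\psi(z)-\nabla\psi(z')\|^2.
\end{equation}

For $\theta\in[-\pi,\pi]$ we always write
\begin{equation*}
\xi=e^{i\theta},\qquad t=\cos\theta,\qquad s=\sin\theta,
\end{equation*}
and $\int$ denotes the mean value over $\theta$. Complexified scalar products
are linear in the first argument. The Fourier transform of a square-summable
sequence $(z_n)_{n\in\Z}$ is $\widehat z=\sum_n\xi^{-n}z_n$. The transform of
$(z_{n+k})_{n\in\Z}$ is then $\xi^k\widehat z$, and Parseval's identity reads
$\sum_n\scal{z_n}{z_n'}=\int\re\scal{\widehat z}{\widehat z'}$. The convolution
with symbol $m$ is the operator that multiplies transforms by $m$.

\section{Main Results}\label{sec:mr}
We first prove a convergence criterion common to both methods, and then apply it
to each of them.

\subsection{The algorithms and a convergence criterion}
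The following recurrence is FRB if $\tau=0$ and SDR if $\tau=1$.

\begin{algo}\label{algo}
In the context of Problem~\ref{prob:main}, let $\tau\in\{0,1\}$, $\gamma>0$,
$(x_{-1},x_0,y_0)\in V\times V\times V^\bot$, and $(u_{-1},u_0)\in\G^2$. Iterate
\begin{equation}\label{eq:algo}
(\forall n\in\N)\quad\left\lfloor
\begin{aligned}
&w_n^1=L^*(u_n-u_{n-1}),\qquad w_n^2=L(x_n-x_{n-1})\\
&p_n=J_{\gamma A}\big(x_n+\gamma y_n-\gamma P_V(L^*u_n+(1-\tau)w_n^1
+\nabla h(x_n))\big)\\
&u_{n+1}=J_{\gamma M^{-1}}\big(u_n+\gamma(Lx_n+(1-\tau)w_n^2)\big)
+\tau\gamma w_n^2\\
&x_{n+1}=P_V(p_n-\tau\gamma w_n^1)\\
&y_{n+1}=y_n-(p_n-P_Vp_n)/\gamma.
\end{aligned}\right.
\end{equation}
\end{algo}

\begin{rem}
In \cite{Roldan}, the last line has $x_{n+1}$ in place of $P_Vp_n$. The two agree
if $\tau=0$. If $\tau=1$, the printed update leaves $V^\bot$: for $V=\H$ it
subtracts $w_n^1$ from $y_n$. The corrected recurrence \eqref{eq:algo} is the one
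to which the proof of \cite[Theorem~3.7]{Roldan} applies.
\end{rem}

As in \cite{Roldan}, the partial inverse removes the subspace. Set
\begin{equation*}
b=\gamma\ell,\qquad c=\gamma\rho,\qquad T=\gamma LP_V,
\end{equation*}
and define on $\H\times\G$
\begin{equation*}
\cA=(\gamma A)_V\times\gamma M^{-1},\qquad K(x,u)=(T^*u,-Tx),\qquad
\psi(x,u)=\gamma h(P_Vx).
\end{equation*}
Then $\cA$ is maximally monotone, $K$ is skew with $\|K\|\le b$, and $\psi$ is
convex. The gradient $\nabla\psi$ is $c$-Lipschitzian and its second component is
zero. For $x\in V$ and $y\in V^\bot$, the point $(x+\gamma y,u)$ is a zero of
$\cA+K+\nabla\psi$ if and only if $y-P_V(L^*u+\nabla h(x))\in Ax$ and
$u\in M(Lx)$. Hence zeros exist, and $P_V\times\id$ maps them to solutions of
\eqref{eq:main}.

Put $y_{-1}=0$, $z_n=(x_n+\gamma y_n,u_n)$, and $d_n=z_{n+1}-z_n$. By
\eqref{eq:JAV}, the recurrence \eqref{eq:algo} says that $v_n\in\cA r_n$ for
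every $n\in\N$, where
\begin{equation}\label{eq:rv}
r_n=z_{n+1}+\tau Kd_{n-1},\qquad
v_n=-d_n-K(z_n+d_{n-1})-\nabla\psi(z_n).
\end{equation}
To \emph{center} at a zero $\bar z$ means to replace $z_n$ by $z_n-\bar z$, $\cA$
by $\cA(\bar z+\cdot)+K\bar z+\nabla\psi(\bar z)$, and $\psi$ by
$\psi(\bar z+\cdot)-\psi(\bar z)-\scal{\nabla\psi(\bar z)}{\cdot}$. After
centering, \eqref{eq:rv} still defines points of the graph of $\cA$, and we have
$0\in\cA0$, $\psi(0)=0$, and $\nabla\psi(0)=0$.

The first lemma is the energy estimate of \cite{MT,CMT}, used without any
restriction on $\gamma$.

\begin{lem}\label{lem:sum}
If $\sum_{n\in\N}\|d_n\|^2<+\infty$, then $(x_n,u_n)_{n\in\N}$ converges weakly
to a solution of \eqref{eq:main}.
\end{lem}

\begin{proof}
Center at an arbitrary zero. Since $K$ is skew and $\nabla\psi$ is cocoercive,
\begin{align*}
2\scal{d_n}{z_{n+1}}&\ge\|z_{n+1}\|^2-\|z_n\|^2,\\
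\scal{K(z_n+d_{n-1})}{z_{n+1}}&=\scal{Kd_{n-1}}{z_n}-\scal{Kd_n}{z_{n+1}}
+\scal{Kd_{n-1}}{d_n},\\
2\scal{Kz_n}{Kd_{n-1}}&\ge\|Kz_n\|^2-\|Kz_{n-1}\|^2,\\
\scal{\nabla\psi(z_n)}{r_n}&\ge-\tfrac c4\|d_n+\tau Kd_{n-1}\|^2.
\end{align*}
Set $E_n=\|z_n\|^2+\tau\|Kz_{n-1}\|^2-2\scal{Kd_{n-1}}{z_n}$. Inserting these
relations in $\scal{v_n}{r_n}\ge0$ gives
$E_{n+1}\le E_n+\Gamma(\|d_n\|^2+\|d_{n-1}\|^2)$ for some constant $\Gamma$.
Moreover, $E_n\ge\frac12\|z_n\|^2-2\|Kd_{n-1}\|^2$. Thus $(E_n)$ converges,
$(z_n)$ is bounded, and $\|z_n\|^2+\tau\|Kz_n\|^2$ converges. In other words, the
distance from $z_n$ to each zero converges in the equivalent Hilbert norm
$(\|\cdot\|^2+\tau\|K\cdot\|^2)^{1/2}$.

By \eqref{eq:rv}, $r_n-z_n\to0$ and $v_n+Kr_n+\nabla\psi(r_n)\to0$. The operator
$\cA+K+\nabla\psi$ is maximally monotone \cite[Corollary~25.5]{BC}, so every weak
cluster point of $(z_n)$ is one of its zeros \cite[Proposition~20.38]{BC}. By
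Opial's lemma \cite[Lemma~2.47]{BC}, $(z_n)$ converges weakly to a zero. It
remains to apply $P_V\times\id$.
\end{proof}

To use Parseval's identity, we replace the tail of $(z_n)$ by a square-summable
one. The next lemma chooses this tail so that no boundary term appears.

\begin{lem}\label{lem:tail}
Center at a zero and suppose that $\tau b<1/2$. Let $\cM$ be the convolution with
symbol $\varepsilon+\sum_{k=1}^{k_0}\alpha_k(1-\cos k\theta)$, where
$\varepsilon>0$ and $\alpha_k\ge0$. Then there is a constant $\Gamma$ with the
following property. For every $N\ge k_0$, there is a square-summable sequence
$(\tilde z_n)_{n\in\Z}$ such that $\tilde z_n=z_n$ for $-1\le n\le N+1$ and
\begin{equation}\label{eq:tail}
\sum_{n\in\Z}\scal{e_n}{(\cM\tilde r)_n}\le\Gamma,
\end{equation}
where $\tilde r_n=\tilde z_{n+1}+\tau K(\tilde z_n-\tilde z_{n-1})$ and
$e_n=\tilde z_{n+1}-\tilde z_n+K(2\tilde z_n-\tilde z_{n-1})
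+\nabla\psi(\tilde z_n)$.
\end{lem}

\begin{proof}
Up to a positive factor, $\cM=\id-Q$, where the matrix $Q$ is symmetric and has
nonnegative entries and a constant row sum less than $1$. Set $r_n=v_n=0$ for
$n<0$, $I=\{n\le N\}$, and $J=\{n>N\}$. Define the square-summable sequence
$\bar r$ by
\begin{equation*}
\bar r_I=r_I,\qquad \bar r_J=\sum_{j\ge0}Q_{JJ}^jQ_{JI}r_I.
\end{equation*}
Then $(\cM\bar r)_J=0$ and $(\cM\bar r)_I=(\id-S)r_I$, where
$S=Q_{II}+\sum_{j\ge0}Q_{IJ}Q_{JJ}^jQ_{JI}$ is symmetric with nonnegative
entries. Induction on $k$ gives
$\sum_{j<k}Q_{JJ}^jQ_{JI}\mathbf 1\le\mathbf 1$, so the row sums of $S$ are at
most $1$. Hence, by the monotonicity of $\cA$,
\begin{equation}\label{eq:mono}
\sum_{n\in I}\scal{v_n}{(\cM\bar r)_n}
=\sum_{n\in I}\Big(1-\sum_{k\in I}S_{nk}\Big)\scal{v_n}{r_n}
+\frac12\sum_{n,k\in I}S_{nk}\scal{v_n-v_k}{r_n-r_k}\ge0.
\end{equation}

Set $\tilde z_n=0$ for $n<-1$, $\tilde z_n=z_n$ for $-1\le n\le N+1$, and
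$\tilde z_{n+1}=\bar r_n-\tau K(\tilde z_n-\tilde z_{n-1})$ for $n>N$. This
sequence is square-summable because $2\tau\|K\|<1$. Except at $n\in\{-2,-1\}$, we
have $\tilde r_n=\bar r_n$ on $\Z$ and $e_n=-v_n$ on $I$. Since
$(\cM\bar r)_J=0$, the sum in \eqref{eq:tail} equals
\begin{equation*}
-\sum_{n\in I}\scal{v_n}{(\cM\bar r)_n}
+\sum_{n=-2}^{-1}\big(\scal{e_n}{(\cM\bar r)_n}
+\scal{(\cM e)_n}{\tilde r_n}\big).
\end{equation*}
The last sum does not depend on $N\ge k_0$, so the claim follows from
\eqref{eq:mono}.
\end{proof}

A \emph{multiplier pair} consists of trigonometric polynomials $\mu$ and $\nu$
such that $\mu>0$, $\re\nu>0$, and
\begin{equation}\label{eq:pair}
2(1-t)\mu=\sum_{k\ge1}\alpha_k(1-\cos k\theta),\qquad
2(1-t)\nu=\sum_{k\in\Z}\beta_k(1-\xi^k),
\end{equation}
where both sums are finite, $\alpha_k\ge0$, and $\beta_k\ge0$. For $\theta\ne0$
and $z=(x,u)$ in the complexification of $\H\times\G$, put
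\begin{align}
\mathcal P_\theta(z)&=\|z\|^2+3\tau\|Kz\|^2-4(1+\tau)s\im\scal{Tx}{u},\nonumber\\
\cQ_\theta(z)&=\mathcal P_\theta(z)
-\frac{c\,\|(\mu\xi-\nu)x+\tau\mu(1-\bar\xi)T^*u\|^2}{4(1-t)\mu\re\nu}.
\label{eq:Q}
\end{align}

\begin{prop}\label{prop:crit}
Suppose that $c<2$ and $\tau b<1/2$. Suppose also that, for some multiplier pair
and some $\epsilon_0>0$, we have $\cQ_\theta\ge\epsilon_0\|\cdot\|^2$ for every
$\theta\ne0$. Then $(x_n,u_n)_{n\in\N}$ converges weakly to a solution of
\eqref{eq:main}.
\end{prop}

\begin{proof}
Let $\cQ^0_\theta(z)=\mathcal P_\theta(z)-\frac c2\|\xi x+\tau T^*u\|^2$, which
is \eqref{eq:Q} with $\mu=\nu=1$. Since
$2|\scal{Tx}{u}|\le3\|Tx\|^2+\frac13\|u\|^2$, we have
$\cQ^0_0(z)\ge(1-\frac c2)\|x\|^2+\frac23\|u\|^2$. By continuity, $\cQ^0_\theta$
is uniformly positive near $\theta=0$ and uniformly bounded on $[-\pi,\pi]$.
Hence there are $\varepsilon>0$ and $\epsilon_1>0$ such that
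\begin{equation}\label{eq:eps}
(\forall\theta\ne0)\quad
\varepsilon\cQ^0_\theta+2(1-t)\mu\,\cQ_\theta\ge\epsilon_1\|\cdot\|^2.
\end{equation}
Apply Lemma~\ref{lem:tail} to the symbol $\varepsilon+2(1-t)\mu$. Let
$\widehat z=(\widehat x,\widehat u)$ be the transform of $\tilde z$ and set
$g_n=\nabla\psi(\tilde z_n)$. The transforms of $\tilde r$ and $e$ are
\begin{equation*}
\widehat r=(\xi+\tau(1-\bar\xi)K)\widehat z,\qquad
\widehat e=(\xi-1+(2-\bar\xi)K)\widehat z+\widehat g.
\end{equation*}
We have $\scal{Kz}{z}=-2i\im\scal{Tx}{u}$,
$\im(\bar\xi(2-\bar\xi))=-2s(1-t)$, $(1-\xi)^2=-2(1-t)\xi$, and
$\re((2-\bar\xi)(1-\xi))=3(1-t)$. These identities give
\begin{equation}\label{eq:lin}
\re\scal{\widehat e-\widehat g}{\widehat r}
=(1-t)\mathcal P_\theta(\widehat z).
\end{equation}

Next we estimate the gradient term. Since
$0\le\psi\le\frac c2\|\cdot\|^2$, the values $\psi(\tilde z_n)$ are summable, and
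they cancel when \eqref{eq:smooth} is summed over $n$. Thus, for every $k\in\Z$,
\begin{equation*}
\sum_n\scal{g_n}{\tilde z_n-\tilde z_{n+k}}
\ge\frac1{2c}\sum_n\|g_n-g_{n+k}\|^2
=\frac1c\int(1-\cos k\theta)\|\widehat g\|^2.
\end{equation*}
Let $(m,m')$ be either $(1,1)$ or $(2(1-t)\mu,2(1-t)\nu)$. By cocoercivity in the
first case, and by \eqref{eq:pair} and the last inequality in the second, we have
$\int\re\scal{\widehat g}{m'\widehat z}\ge\frac1c\int\re m'\,\|\widehat g\|^2$.
The second component of $\widehat g$ is zero, so Young's inequality yields
\begin{align*}
\int\re\scal{\widehat g}{m\widehat r}
&\ge\int\Big(\frac{\re m'}{c}\|\widehat g\|^2
+\re\scal{\widehat g}{m\widehat r-m'\widehat z}\Big)\\
&\ge-\int\frac{c}{4\re m'}
\|(m\xi-m')\widehat x+\tau m(1-\bar\xi)T^*\widehat u\|^2.
\end{align*}
Combining this with \eqref{eq:tail}, \eqref{eq:eps}, and \eqref{eq:lin}, we
obtain
\begin{equation*}
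\Gamma\ge\int(1-t)\big(\varepsilon\cQ^0_\theta+2(1-t)\mu\,\cQ_\theta\big)
(\widehat z)
\ge\epsilon_1\int(1-t)\|\widehat z\|^2
\ge\frac{\epsilon_1}2\sum_{n=0}^N\|d_n\|^2.
\end{equation*}
Since $N$ is arbitrary, Lemma~\ref{lem:sum} applies.
\end{proof}

For FRB the criterion reduces to a scalar inequality. Given a multiplier pair,
define for $\theta\ne0$
\begin{equation}\label{eq:q}
q=\frac{|\mu\xi-\nu|^2}{4(1-t)\mu\re\nu}.
\end{equation}
Since $|\mu\xi-\nu|^2\ge(\mu t-\re\nu)^2\ge-4t\mu\re\nu$, we always have
\begin{equation}\label{eq:qlow}
q\ge-t/(1-t).
\end{equation}

\begin{cor}\label{cor:crit}
If $\sup_{\theta\ne0}(4b^2s^2+cq)<1$ for some multiplier pair, then $\gamma$ is
safe for FRB.
\end{cor}

\begin{proof}
Taking $\theta=\pi$ in \eqref{eq:qlow} shows that $c<2$. For $\tau=0$,
\begin{equation*}
\cQ_\theta(z)\ge(1-cq)\|x\|^2+\|u\|^2-4b|s|\,\|x\|\,\|u\|.
\end{equation*}
The matrix of this form in $(\|x\|,\|u\|)$ has trace in $]1,2]$ and determinant
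$1-cq-4b^2s^2$. It is therefore uniformly positive definite, and
Proposition~\ref{prop:crit} applies.
\end{proof}

\subsection{Forward-Reflected-Backward with partial inverse}
We begin with the examples, which are valid for every $\ell$ and $\rho$.

\begin{prop}\label{prop:cycles}
Let $N\in\{2,3,4\}$ and $\gamma\ge\gamma_N$. Then there are an instance of
Problem~\ref{prob:main} with $V=\H=\G=\R^2$ and an initialization such that the
sequence $(x_n)_{n\in\N}$ generated by FRB has minimal period $N$. For $N=2$, the
same holds for SDR.
\end{prop}

\begin{proof}
For $N=2$, take $A=M=L=0$ and $h=\|\cdot\|^2/\gamma$. Both methods then give
$x_{n+1}=-x_n$.

Now identify $\R^2$ with $\C$ and fix $\theta\in\,]0,\pi[$. Suppose that $h$ and
$\chi\in\C$ satisfy
\begin{equation}\label{eq:chi}
\nabla h(0)=0\qquad\text{and}\qquad
(\forall n\in\Z)\quad\nabla h(\xi^n)=\rho\chi\xi^n.
\end{equation}
Put $W=\bar\xi(2-\bar\xi)$ and $L=\ell\,\id$. Let $\gamma A$ and $\gamma M^{-1}$
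be the multiplications by
\begin{equation*}
F=\bar\xi-1+2ib^2sW-c\bar\xi\chi\qquad\text{and}\qquad
G=\bar\xi-1+\frac{iW}{2s},
\end{equation*}
respectively. Since $\im W=-2s(1-t)$, we have $\re G=0$ and
\begin{equation}\label{eq:reF}
\re F=(1-t)(4b^2s^2-1)-c\re(\bar\xi\chi).
\end{equation}
If $\re F\ge0$, then $A$ and $M$ are maximally monotone and $(0,0)$ solves
\eqref{eq:main}. Moreover, $x_n=\xi^n$ and $u_n=-2ibs\,\xi^n$ satisfy
\begin{equation*}
(1+F)x_{n+1}=x_n-b(2u_n-u_{n-1})-c\chi x_n,\qquad
(1+G)u_{n+1}=u_n+b(2x_n-x_{n-1}).
\end{equation*}
This is \eqref{eq:algo} with $\tau=0$ and $y_n=0$.

It remains to choose $h$. Let $\theta=2\pi/N$ and
\begin{equation*}
\chi=1-\frac{3-\sqrt3}{6}(1+i)\quad\text{if }N=3,\qquad
\chi=\frac12-i\kappa_4\quad\text{if }N=4.
\end{equation*}
In both cases $\re(\bar\xi\chi)=-(1-t)\kappa_N$, so \eqref{eq:reF} is nonnegative
exactly when $\gamma\ge\gamma_N$. Let $\Omega$ be the regular polygon with
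vertices $(1-\chi)\xi^n$ and set
$h=\frac\rho2\operatorname{dist}^2(\cdot,\Omega)$. This function is convex, and
$\nabla h=\rho(\id-P_\Omega)$ is $\rho$-Lipschitzian and vanishes at $0$.

The normal cone to $\Omega$ at the vertex $1-\chi$ consists of the vectors that
form an angle of at most $\pi/N$ with $1-\chi$. The arguments of $1-\chi$ and
$\chi$ are $\pi/4$ and $-\pi/12$ if $N=3$, and $\pi/8$ and $-\pi/8$ if $N=4$.
Hence $\chi$ belongs to this cone, that is, $P_\Omega1=1-\chi$. Rotational
symmetry gives \eqref{eq:chi}.
\end{proof}

We can now state the main result.

\begin{teo}\label{teo:FRB}
In the context of Problem~\ref{prob:main}, the following hold for FRB.
\begin{enumerate}[label=\textup{(\roman*)}]
\item\label{it:4} If $\rho\le8\ell/5$, then $\gamma$ is safe if and only if
$\gamma<\gamma_4$.
\item\label{it:3} If $5\ell\le\rho\le6\ell$, then $\gamma$ is safe if and only if
$\gamma<\gamma_3$.
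\item\label{it:2} If $\rho\ge8\ell$, then $\gamma$ is safe if and only if
$\gamma<\gamma_2$.
\item\label{it:all} For all $\ell$ and $\rho$, $\gamma$ is safe if
\begin{equation}\label{eq:all}
\gamma\rho<2\qquad\text{and}\qquad4\gamma^2\ell^2+\tfrac38\gamma\rho<1.
\end{equation}
In particular, with $\widehat\gamma=\min\{\gamma_2,\gamma_3,\gamma_4\}$, every
$\gamma\le0.9\,\widehat\gamma$ is safe, while no $\gamma\ge\widehat\gamma$ is.
\end{enumerate}
\end{teo}

\begin{proof}
All the negative assertions follow from Proposition~\ref{prop:cycles}. In
\ref{it:4} and \ref{it:3}, it suffices to find a multiplier pair such that
\begin{equation}\label{eq:goal}
(\forall\theta\ne0)\quad4b^2s^2+cq\le1\qquad\text{when }\gamma=\gamma_N.
\end{equation}
Indeed, for $\gamma<\gamma_N$ the left-hand side is then at most
$\gamma/\gamma_N$, and Corollary~\ref{cor:crit} applies.

\ref{it:4}: Let $\gamma=\gamma_4$ and $\delta=\sqrt2-1=2\kappa_4$, so that
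$\delta^2=1-2\delta$. Set
\begin{equation*}
X=1+2t+4t^2+2t^3,\qquad\mu=X+\delta s^2,\qquad\nu=X+is(1-2t^2).
\end{equation*}
This is a multiplier pair, because $X=\frac12+\frac12(1+2t)^2+2t^2(1+t)>0$ and
\begin{align*}
2(1-t)\mu&=(1+\tfrac\delta2)(1-\cos\theta)+\delta(1-\cos2\theta)
+(1-\tfrac\delta2)(1-\cos3\theta)+\tfrac12(1-\cos4\theta),\\
2(1-t)\nu&=(1-\xi^{-1})+(1-\xi^3)+\tfrac12(1-\xi^{-4}).
\end{align*}
Expanding, we find
\begin{equation*}
\frac{|\mu\xi-\nu|^2}{1-t}
=2\mu X+(1+t)\big(\delta^2s^2+(1-2t^2)(1-2t^2-2\mu)\big)=2\delta\mu X+t^2Y,
\end{equation*}
where
\begin{align*}
\mu X&=(1+\delta)+(4+2\delta)t+(12+3\delta)t^2+20t^3+(24-4\delta)t^4
+(16-2\delta)t^5+4t^6,\\
Y&=(5+2\delta)+(35-32\delta)t+(80-76\delta)t^2+(64-48\delta)t^3
+(16-8\delta)t^4.
\end{align*}
Thus $q=\kappa_4+t^2Y/(4\mu X)$, and
\begin{multline*}
9\mu X-2Y=(5\delta-1)-(34-82\delta)t+(179\delta-52)t^2+(52+96\delta)t^3\\
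+(184-20\delta)t^4+(144-18\delta)t^5+36t^6.
\end{multline*}
The six numbers in parentheses lie, in this order, in $[1,2]$, $[0,1]$,
$[22,23]$, $[91,92]$, $[175,176]$, and $[136,137]$. Hence the polynomial is
nonnegative on $[0,1]$. At $t=-r$ with $r\in[0,1]$, it is at least
\begin{equation*}
r^2(22-92r+175r^2-137r^3+36r^4)
=r^2\big((6r^2-11r+4)^2+(6-4r)+r^2(6-5r)\big)\ge0.
\end{equation*}
Therefore $q\le\kappa_4+\frac98t^2$, and \eqref{eq:gammaN} yields
\begin{equation}\label{eq:strict4}
4b^2s^2+cq\le1-(4b^2-\tfrac98c)t^2.
\end{equation}
Since $c\le\frac85b$, we have $1\le4b^2+\frac85\kappa_4b$, which forces
$b>9/20$. Then $4b^2>\frac95b\ge\frac98c$, and \eqref{eq:goal} follows.

\ref{it:3}: Let $\gamma=\gamma_3$, so that $\kappa_3c=1-3b^2$. Define $\eta$,
$\lambda$, and $\alpha$ by
\begin{equation*}
\eta=\frac{b^2}{1-3b^2}=(1+\lambda)\frac{\sqrt3-1}{6},\qquad
\alpha=2\eta+\frac\lambda3=\frac{1+\lambda}{\sqrt3}-\frac13.
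\end{equation*}
We have $\eta(1+3\eta)=27\ell^2/(4\rho^2)\in[3/16,27/100]$. This quantity
increases with $\lambda$. It equals $1/6$ at $\lambda=0$ and
$(4-\sqrt3)/8>27/100$ at $\lambda=1/2$. Hence $0<\lambda<1/2$, and consequently
\begin{equation}\label{eq:par}
\eta<\tfrac15,\qquad0<\alpha<1,\qquad
3\alpha-1=\sqrt3(1+\lambda)-2\le\tfrac65\lambda.
\end{equation}
Put $\sigma=1+2t\in[-1,3]$ and
\begin{equation*}
\mu=\sqrt3(1+\alpha\sigma),\qquad\nu=2+(1+\lambda\sigma)\xi,\qquad
R=2\re\nu=3+(1-\lambda)\sigma+\lambda\sigma^2>0.
\end{equation*}
This is a multiplier pair, because
\begin{align*}
2(1-t)\mu&=2\sqrt3\big((1-\alpha)(1-\cos\theta)+\alpha(1-\cos2\theta)\big),\\
2(1-t)\nu&=(2+\lambda)(1-\xi^{-1})+(1-\lambda)(1-\xi^2)+\lambda(1-\xi^3).
\end{align*}
Since $\mu\xi-\nu=\big(2t+\frac2{\sqrt3}(1-t)\big)\xi-2$, we have
$|\mu\xi-\nu|^2=\frac43(1-t)(3+\sigma)$. Therefore
\begin{equation*}
cq=(1-3b^2)\frac{3+\sigma}{(1+\alpha\sigma)R},\qquad
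1-4b^2s^2=(1-3b^2)(1-2\eta\sigma+\eta\sigma^2).
\end{equation*}
So \eqref{eq:goal} amounts to the nonnegativity of
\begin{equation}\label{eq:strict3}
(1+\alpha\sigma)(1-2\eta\sigma+\eta\sigma^2)R-(3+\sigma)
=\sigma^2\Big[\frac\lambda3(4-\lambda+\lambda\sigma)
+\eta(1-2\alpha+\alpha\sigma)R\Big].
\end{equation}
The first term in the bracket is at least $\lambda$. If $\sigma\ge1$, the second
term is positive. If $|\sigma|\le1$, then $R\le4$, and \eqref{eq:par} shows that
the second term is at least $-\frac15\cdot\frac65\lambda\cdot4>-\lambda$. Hence
the bracket is positive.

\ref{it:all}: Take $\nu=2+\xi$ and $\mu=\re\nu=2+t$. This is a multiplier pair,
since $2(1-t)\nu=2(1-\xi^{-1})+(1-\xi^2)$. Here
\begin{equation}\label{eq:q2}
q=\frac{5+3t}{4(2+t)^2}
=\frac12-\frac{s^2}8-\frac{(1+t)^2(t^2+2t+2)}{8(2+t)^2}
\le\frac12-\frac{s^2}8.
\end{equation}
Thus $4b^2s^2+cq\le\max\{\frac c2,4b^2+\frac38c\}$, and
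Corollary~\ref{cor:crit} applies under \eqref{eq:all}.

At $\gamma=\widehat\gamma$ we have $4b^2+\kappa_4c\le1$ and
$3b^2+\kappa_3c\le1$. Averaging with weights $1/4$ and $3/4$ gives
$3.25\,b^2+0.34\,c\le1$. Hence
$4(0.9b)^2+\frac38(0.9c)=3.24\,b^2+0.3375\,c<1$, so $0.9\,\widehat\gamma$
satisfies \eqref{eq:all}.

\ref{it:2}: If $c<2$ and $\rho\ge8\ell$, then $b<1/4$, and \eqref{eq:all} holds.
\end{proof}

\begin{rem}
\begin{enumerate}
\item For $\rho/\ell=1$, $5$, and $8$, the exact thresholds for $\gamma\ell$ are
approximately $0.475$, $0.340$, and $0.250$. The bounds in \eqref{eq:old} are
$0.400$, $0.222$, and $0.167$.
\item The theorem fails if $\nabla h$ is replaced by an arbitrary
$\rho^{-1}$-cocoercive operator. Multiplication by $\rho(1-i)/2$ is such an
operator. With $\chi=(1-i)/2$ and $\theta=\pi/2$, \eqref{eq:reF} gives a cycle
whenever $4b^2+c/2\ge1$, and this happens strictly before $\gamma$ reaches
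$\widehat\gamma$.
\end{enumerate}
\end{rem}

\subsection{Shadow-Douglas--Rachford with partial inverse}
The last multiplier pair also applies to SDR.

\begin{teo}\label{teo:SDR}
In the context of Problem~\ref{prob:main}, $\gamma$ is safe for SDR if
$\gamma\rho<2$ and $\gamma\ell\le1/5$. In particular, if $\rho\ge10\ell$, then
$\gamma$ is safe for SDR if and only if $\gamma<2/\rho$.
\end{teo}

\begin{proof}
Take $\tau=1$, $\mu=2+t$, and $\nu=2+\xi$, and put $\omega=\scal{Tx}{u}$. The
expression \eqref{eq:Q} is affine in $c$. For $c=0$ it is at least
$\|z\|^2-8|\omega|\ge\|z\|^2/5$. By Proposition~\ref{prop:crit}, it therefore
suffices to show that it is nonnegative for $c=2$.

Since $(\mu\xi-\nu)(1-\xi)=(1-t)(2t^2+3t-1+is(3+2t))$, for $c=2$ we have
\begin{equation*}
\cQ_\theta(z)=(1-2q)\|x\|^2+3\|Tx\|^2+\|u\|^2+2\|T^*u\|^2
-\frac{(2t^2+3t-1)\re\omega+s(13+6t)\im\omega}{\mu}.
\end{equation*}
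By \eqref{eq:q2}, $4\mu^2(1-2q)=2(1+t)(3+2t)\ge0$, so we may assume that
$\omega\ne0$. Set
\begin{equation*}
\zeta=\frac{|\omega|^2}{\|x\|^2\|u\|^2}\le\frac1{25},\qquad
\Delta=(2t^2+3t-1)^2+(1-t^2)(13+6t)^2.
\end{equation*}
The Cauchy--Schwarz inequality gives $\|Tx\|^2\ge\zeta\|x\|^2$,
$\|T^*u\|^2\ge\zeta\|u\|^2$, and
\begin{equation*}
\cQ_\theta(z)\ge(1-2q+3\zeta)\|x\|^2+(1+2\zeta)\|u\|^2
-\frac{\sqrt{\zeta\Delta}}{\mu}\|x\|\,\|u\|.
\end{equation*}
The right-hand side is nonnegative if
$4\mu^2(1-2q+3\zeta)(1+2\zeta)\ge\zeta\Delta$. Since
$1+2\zeta\ge\max\{1,27\zeta\}$, this follows from
\begin{equation*}
54(1+t)(3+2t)+12(2+t)^2-\Delta=2(4t^2+9t+4)^2+2(11t^2+12t+4)>0.
\end{equation*}
The second assertion follows from the first one and
Proposition~\ref{prop:cycles}.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Quadratic functions}
We call $h$ quadratic if $\nabla h$ is affine, as in least-squares problems. For
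this class we obtain the exact range of FRB for all $\ell$ and $\rho$. Define
$\gamma_Q>0$ by
\begin{equation}\label{eq:gQ}
\max_{r\in[0,1]}\Big(4\ell^2\gamma_Q^2(1-r^2)+\rho\gamma_Q\frac r{1+r}\Big)=1.
\end{equation}

\begin{teo}\label{teo:quad}
FRB converges weakly to a solution on every instance of Problem~\ref{prob:main}
with quadratic $h$, from every initialization, if and only if $\gamma<\gamma_Q$.
Moreover, $\gamma_Q>\gamma_4$ if $\rho\le8\ell/5$, $\gamma_Q>\gamma_3$ if
$5\ell\le\rho\le6\ell$, and $\gamma_Q<\gamma_2$ if $\rho<8\ell$.
\end{teo}

\begin{proof}
Let $\gamma<\gamma_Q$ and put $q_0=\max\{0,-t\}/(1-t)$, so that
$\sup_{\theta\ne0}(4b^2s^2+cq_0)<1$. After centering, $\nabla\psi$ is a
self-adjoint linear operator $C$ with $0\le\scal{Cz}{z}\le c\|x\|^2$ for
$z=(x,u)$. Apply Lemma~\ref{lem:tail} with $\cM=\id$. By \eqref{eq:lin},
\begin{equation*}
\Gamma\ge\int\big((1-t)\mathcal P_\theta(\widehat z)
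+t\scal{C\widehat z}{\widehat z}\big)
\ge\int(1-t)\big(\mathcal P_\theta(\widehat z)-cq_0\|\widehat x\|^2\big).
\end{equation*}
As in Corollary~\ref{cor:crit}, the form in the last parentheses is uniformly
positive. Hence $\sum_n\|d_n\|^2<+\infty$, and Lemma~\ref{lem:sum} applies.

Now let $\gamma\ge\gamma_Q$ and let $r$ attain the maximum in \eqref{eq:gQ}. If
$r=1$, then $\gamma\ge\gamma_2$, and the cycle of period two has a quadratic $h$.
If $r<1$, use the construction in Proposition~\ref{prop:cycles} with $t=-r$,
$h=\frac\rho2\|\cdot\|^2$, and $\chi=1$. Then \eqref{eq:reF} is nonnegative, and
$x_n=\xi^n$ does not converge.

For the first two comparisons, take $\gamma=\gamma_N$ and the corresponding
multiplier pair. By \eqref{eq:strict4} and \eqref{eq:strict3}, the inequality
\eqref{eq:goal} is strict unless $t=\cos(2\pi/N)$. By \eqref{eq:qlow} we have
$q_0\le q$, and at the exceptional point $q_0<\kappa_N=q$. Thus
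$4b^2s^2+cq_0<1$ for all $t\in[-1,0]$, which means that $\gamma_N<\gamma_Q$.

Finally, for $\gamma=\gamma_2$ we have
\begin{equation*}
4b^2(1-r^2)+\frac{2r}{1+r}-1=\frac{1-r}{1+r}\big(4b^2(1+r)^2-1\big).
\end{equation*}
If $\rho<8\ell$, then $b>1/4$, and this is positive for some $r<1$.
\end{proof}

\begin{rem}\label{rem:eight}
By Theorems~\ref{teo:FRB} and~\ref{teo:quad}, every $\gamma<2/\rho$ is safe for
FRB if and only if $\rho\ge8\ell$. For $\rho$ slightly less than $8\ell$, we have
$\widehat\gamma=\gamma_2>\gamma_Q$. Hence $\widehat\gamma$ is not the threshold
for every ratio, and some restriction on $\rho/\ell$ in Theorem~\ref{teo:FRB} is
unavoidable.
\end{rem}

\subsection{Convex minimization}
\begin{ejem}
Let $f$ and $g$ be proper lower semicontinuous convex functions and consider
\begin{equation}\label{eq:min}
\min_{x\in V}\big(f(x)+h(x)+g(Lx)\big).
\end{equation}
Set $A=\partial f$ and $M=\partial g$, and suppose that \eqref{eq:main} has a
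solution. Algorithm~\ref{algo} then gives the two methods of
\cite[Example~4.5]{Roldan}, and $(x_n)_{n\in\N}$ converges weakly to a minimizer
for all the step-sizes found above. The cycle of period two is an instance of
\eqref{eq:min}. Hence $\gamma<2/\rho$ is also the exact range within this class,
for FRB if $\rho\ge8\ell$ and for SDR if $\rho\ge10\ell$. The other examples use
operators that are not subdifferentials, so for \eqref{eq:min} we only claim that
the other conditions are sufficient.

In the fused LASSO experiment of \cite[Section~5.1]{Roldan}, $h$ is quadratic,
$\ell=2$, and $\rho=5$. The step-sizes used there are about $0.154$ for FRB and
$0.073$ for SDR. Theorems~\ref{teo:quad} and~\ref{teo:SDR} allow $0.224$ and
$0.1$, respectively.
\end{ejem}

\section{Conclusions}
When the cocoercive term is a gradient, the step-sizes of primal-dual FRB with
partial inverse are limited by planar cycles of period four, three, and two. Each
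of these cycles gives the exact threshold on an explicit range of ratios
$\rho/\ell$. On the first two ranges, no instance with a quadratic function
attains the threshold. The cycle of period two also gives the exact threshold of
SDR for $\rho\ge10\ell$.

For $\rho/\ell$ in $]8/5,5[$ or $]6,8[$, we have located the threshold of FRB
only to within ten percent. The threshold of SDR for $\rho<10\ell$ is left open,
as is the threshold of FRB for $\rho<8\ell$ when $A$ and $M$ are
subdifferentials.

\begin{thebibliography}{99}

\bibitem{BC} H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and
Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

\bibitem{BCRT} L.~Brice\~no-Arias, J.~Chen, F.~Rold\'an, and Y.~Tang,
Forward-partial inverse-half-forward splitting algorithm for solving monotone
inclusions, \emph{Set-Valued Var. Anal.} 30 (2022), 1485--1502.

\bibitem{Condat} L.~Condat, A primal-dual splitting method for convex
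optimization involving Lipschitzian, proximable and linear composite terms,
\emph{J. Optim. Theory Appl.} 158 (2013), 460--479.

\bibitem{CMT} E.~R. Csetnek, Y.~Malitsky, and M.~K. Tam, Shadow Douglas--Rachford
splitting for monotone inclusions, \emph{Appl. Math. Optim.} 80 (2019), 665--678.

\bibitem{FQT} J.~Fan, X.~Qin, and B.~Tan, Convergence of an inertial shadow
Douglas--Rachford splitting algorithm for monotone inclusions, \emph{Numer.
Funct. Anal. Optim.} 42 (2021), 1627--1644.

\bibitem{GDT} B.~Goujaud, A.~Dieuleveut, and A.~Taylor, Counter-examples in
first-order optimization: a constructive approach, arXiv:2303.10503, 2023.

\bibitem{GTD} B.~Goujaud, A.~Taylor, and A.~Dieuleveut, Provable
non-accelerations of the heavy-ball method, arXiv:2307.11291, 2023.

\bibitem{LRP} L.~Lessard, B.~Recht, and A.~Packard, Analysis and design of
optimization algorithms via integral quadratic constraints, \emph{SIAM J. Optim.}
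26 (2016), 57--95.

\bibitem{MT} Y.~Malitsky and M.~K. Tam, A forward-backward splitting method for
monotone inclusions without cocoercivity, \emph{SIAM J. Optim.} 30 (2020),
1451--1472.

\bibitem{Roldan} F.~Rold\'an, Forward-reflected-backward and
shadow-Douglas--Rachford with partial inverse for solving monotone inclusions,
arXiv:2305.17500, 2023.

\bibitem{Shehu} Y.~Shehu, The sharp step-size constant for one-call reflection
splittings on monotone inclusions, arXiv:2609.18373, 2026.

\bibitem{Spingarn} J.~E. Spingarn, Partial inverse of a monotone operator,
\emph{Appl. Math. Optim.} 10 (1983), 247--265.

\bibitem{WB} J.~C. Willems and R.~W. Brockett, Some new rearrangement
inequalities having application in stability analysis, \emph{IEEE Trans. Automat.
Control} 13 (1968), 539--549.

\bibitem{Yan} M.~Yan, A new primal-dual algorithm for minimizing the sum of three
functions with a linear operator, \emph{J. Sci. Comput.} 76 (2018), 1698--1717.

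\bibitem{ZF} G.~Zames and P.~L. Falb, Stability conditions for systems with
monotone and slope-restricted nonlinearities, \emph{SIAM J. Control} 6 (1968),
89--108.

\end{thebibliography}

\end{document}
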